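# An Unknown Distribution Cubes the Sample Complexity of Inverse Decision Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse decision theory (IDT) infers how a person trades off false positives against false negatives from their binary decisions. Laidlaw and Russell showed that $\tilde O(\epsilon^{-2})$ decisions determine this tradeoff to precision $\epsilon$, even if the person optimizes over an unknown, restricted class of rules. Their analyst knows the joint distribution of observations and outcomes. We study an analyst who must learn it from samples, and find that the guarantee does not carry over. Under the same assumptions, no finite sample size suffices, even for a person who thresholds one of two features. For threshold classes, an upper bound on the density of the posterior makes the problem solvable again, with minimax sample complexity $\Theta(\epsilon^{-6}\log(1/\epsilon))$. If the person's class is known, the sample complexity rises from $\Theta(\epsilon^{-1})$ to $\Theta(\epsilon^{-3}\log(1/\epsilon))$. In both settings our upper and lower bounds match up to universal constants in every parameter. The lower bounds hold even if the analyst is given the person's entire decision rule.

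## 1 Introduction

A decision made under uncertainty says something about what the decision maker values. A doctor who treats patients once their chance of disease reaches 10% regards a missed case as nine times worse than a needless treatment. Inverse decision theory (IDT) turns this reasoning into an estimator [2, 3].

Laidlaw and Russell [1] showed that IDT tolerates systematic suboptimality. Suppose the doctor acts optimally within some class of rules, such as thresholds on a single test, and the analyst does not know which class. If a condition called MD-smoothness holds, then $\tilde O(\epsilon^{-2})$ decisions determine the doctor's loss function to precision $\epsilon$.

That result gives the analyst the exact distribution of observations and outcomes. Its authors list this as a limitation and point to standard methods for estimating distributions [1, Section 5.3]. One might therefore expect that dropping the assumption adds a routine estimation term to their bound.

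In this work, we show that the bound is instead cubed, and that without a further assumption it becomes infinite (Table 1).

| | Distribution known [1] | Distribution sampled (this work) |
|---|---|---|
| Class known | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-3}\log(1/\epsilon))$, Theorem 4.1 |
| Unknown threshold class, bounded posterior density | $\tilde O(\epsilon^{-2})$ | $\Theta(\epsilon^{-6}\log(1/\epsilon))$, Theorem 4.2 |
| Unknown class, assumptions of [1] only | $\tilde O(\epsilon^{-2})$ | infinite, Corollary 4.7 |

*Table 1: Samples needed to estimate the loss parameter to precision $\epsilon$, with the other parameters fixed.*

To see the cause, imagine two tests that select exactly the same patients for treatment. The borderline patients under the two tests have different disease rates, so each test suggests a different loss function. No number of decisions reveals which test the doctor uses. The analyst can rule out the second test only by showing that its cutoff is optimal for no loss function. This happens when the disease rate briefly falls as that test's value rises through the cutoff. MD-smoothness allows such a dip to have width and depth of order $\epsilon^2$. An analyst who knows the distribution sees the dip at once, while one who samples it needs order $\epsilon^{-6}$ outcomes.

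We set up the problem in Section 3 and state our results in Section 4. Section 5 discusses when uncertainty helps the analyst, and gives a variant of MD-smoothness that avoids the sixth power. All proofs are in the appendices.

## 2 Related Work

IDT is due to Davies [2] and Swartz et al. [3]. The closest work to ours is [1], whose model we adopt. Its upper and lower bounds all concern a known distribution. Our construction borrows two ideas from its Appendix D: a thin set of certain outcomes can shift the apparent loss parameter, and two classes can share a decision rule. Its example of a shared rule violates MD-smoothness, whereas ours satisfies the strongest form of that condition. Robertson et al. [4] study a cooperative, interactive version of IDT, and metric elicitation [5] recovers losses from comparison queries. We know of no minimax analysis of the unknown-class model of [1] with a sampled distribution.

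Other inverse problems have been studied with sampled environments. Metelli et al. [6] give minimax bounds for estimating the set of feasible rewards in inverse reinforcement learning. Feng et al. [7] compare human decisions with estimated ROC curves, and Rambachan [8] tests whether choices and outcomes agree with expected utility maximization. In our problem, a test of optimality is needed just to decide which class the person uses.

Several of our tools are classical. The exponent 3 for a single known threshold class is the cube-root rate of isotonic regression [9], and detecting a dip is a form of monotonicity testing [10]. Our upper bounds use a margin inequality in the style of Mammen and Tsybakov [11] and the relative deviation bound of Li, Long and Srinivasan [12]. To obtain the dependence on dimension, we assign random answers to the words of a code. This follows the use of random properties in testing lower bounds [13], with the second-moment calculation of the leftover hash lemma [14].

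## 3 Problem Formulation

Let $\mathcal D$ be a distribution of an observation $X\in\mathcal X$ and an outcome $Y\in\{0,1\}$. For a loss parameter $c\in(0,1)$, the risk of a rule $g:\mathcal X\to\{0,1\}$ is
$$\mathcal R_c(g)=c\,\mathbb P(g(X)=1,Y=0)+(1-c)\,\mathbb P(g(X)=0,Y=1).$$

We use the following notions from [1]. A class of rules is *monotone* if it is totally ordered pointwise, as the thresholds of a score are. The *optimal subset* $\mathrm{opt}_{\mathcal D}(\mathcal H)$ consists of the rules that minimize $\mathcal R_{c'}$ over $\mathcal H$ for some $c'\in(0,1)$. The *minimum disagreement* between a rule and a class is $\mathrm{MD}(g,\mathcal F)=\inf_{f\in\mathcal F}\mathbb P(f(X)\ne g(X))$.

**Definition 3.1 (Instance).** Let $\mathbb H$ be a family of hypothesis classes. An *instance* is a tuple $(\mathcal D,\mathcal H,c,h)$ in which $\mathcal H\in\mathbb H$ and $h$ minimizes $\mathcal R_c$ over $\mathcal H$. As in [1], every class in $\mathbb H$ has a risk minimizer for every loss parameter, and has a monotone optimal subset.

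We write $h_{c'}$ for any minimizer of $\mathcal R_{c'}$ over $\mathcal H$. By [1, Section 4.2], there is an *induced posterior* $q_{\mathcal H}:\mathcal X\to[0,1]$ such that, almost surely,
$$h_{c'}=1\ \text{ where } q_{\mathcal H}>c',\qquad h_{c'}=0\ \text{ where } q_{\mathcal H}<c'. \tag{1}$$

We consider three conditions on an instance.

- **(A1) Uncertainty.** For $0<\rho\le\epsilon$, the variable $q_{\mathcal H}(X)$ lies in each of $(c-\rho,c)$ and $(c,c+\rho)$ with probability at least $p\rho$.
- **(A2) $\alpha$-MD-smoothness.** For all $\tilde{\mathcal H}\in\mathbb H$ and $c'\in(0,1)$,
$$\mathrm{MD}(h_{c'},\mathrm{opt}_{\mathcal D}(\tilde{\mathcal H}))\le(1+\alpha|c'-c|)\,\mathrm{MD}(h,\mathrm{opt}_{\mathcal D}(\tilde{\mathcal H})).$$
- **(A3) Bounded density.** The class $\mathcal H$ is monotone. For $0<\rho\le\epsilon$, the variable $q_{\mathcal H}(X)$ lies in each of $[c-\rho,c]$ and $[c,c+\rho]$ with probability at most $M\rho$.

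Conditions (A1) and (A2) are the assumptions of [1, Section 4.3]. Let $d$ bound the VC-dimension of $\mathcal G=\bigcup_{\tilde{\mathcal H}\in\mathbb H}\tilde{\mathcal H}$, and put
$$r=\frac{p\epsilon^2}{1+\alpha\epsilon}.$$
In this notation, [1] shows that $\tilde O((d+\log(1/\delta))/r)$ decisions suffice when $\mathcal D$ is known.

Our analyst knows $\mathbb H$ and the numerical parameters, but not $\mathcal D$. They receive $n$ independent triples $(X_i,Y_i,h(X_i))$. An algorithm *succeeds* on an instance if its output satisfies $|\hat c-c|\le\epsilon$ with probability at least $1-\delta$.

**Definition 3.2 (Sample complexity).** The *sample complexity* under a set of conditions is the least $n$ with the following property. For every family $\mathbb H$ with $\mathrm{VCdim}(\mathcal G)\le d$, some algorithm using $n$ triples succeeds on all instances that satisfy the conditions.

Throughout, we assume
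$$0<\epsilon\le2^{-8},\quad 0<p\epsilon\le2^{-6},\quad 0<\delta\le\tfrac18,\quad d\ge4,\quad \alpha\ge0,\quad M\ge p.$$
Condition (A1) already forces $p\epsilon\le1/2$, and together with (A3) it forces $M\ge p$. The constants in all theorems are universal. We make the usual measurability assumptions on $\mathcal G$.

## 4 Identifiability and Sample Complexity

### 4.1 Known hypothesis class

We first consider families with a single member, $\mathbb H=\{\mathcal H\}$.

**Theorem 4.1 (Known class).** *For families with one class, the sample complexity under (A1) is*
$$\Theta\!\left(\frac{d\log(1/(p\epsilon))+\log(1/\delta)}{p\,\epsilon^3}\right).$$

When $\mathcal D$ is known, the corresponding rate is $\log(1/\delta)/(p\epsilon)$, regardless of $d$ [1]. There the analyst needs one decision on each side of the threshold, within a window of mass $p\epsilon$. Here they must estimate the outcome rate in that window to precision $\epsilon$. The dimension enters because they must also learn which rules of $\mathcal H$ define the window.

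### 4.2 Unknown hypothesis class

Our main result covers general families.

**Theorem 4.2 (Unknown class).** *The sample complexity under (A1), (A2) and (A3) is*
$$\Theta\!\left(\frac{M^2}{r^3}\Big(d\log\frac1r+\log\frac1\delta\Big)\right),\qquad\text{where}\quad\frac{1}{r^3}=\frac1{p^3}\Big(\frac\alpha\epsilon+\frac1{\epsilon^2}\Big)^3 .$$

In the most favorable case, $\alpha=0$ and $M=p$, the leading factor is $1/(p\epsilon^6)$. The upper bound follows from a more general statement that does not mention MD-smoothness.

**Definition 4.3 (Separation).** An instance is *$\lambda$-separated* if $|\tilde c-c|\le\epsilon$ whenever a minimizer $\tilde h$ of $\mathcal R_{\tilde c}$ over some $\tilde{\mathcal H}\in\mathbb H$ satisfies $\mathbb P(\tilde h(X)\ne h(X))\le\lambda$.

If $\mathcal D$ is known, then $\tilde O(d/\lambda)$ decisions suffice for a $\lambda$-separated instance, because any optimal rule that fits them is likely to be within $\lambda$ of $h$. The next lemma is, up to constants, the deterministic step in the upper bound of [1]. We include a short proof.

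**Lemma 4.4 (MD-smoothness gives separation).** *An instance satisfying (A1) and (A2) is $(r/10)$-separated.*

Without $\mathcal D$, we cannot tell which rules are optimal. We instead look for a class and a loss parameter under which every substantial departure from the observed decisions is costly. Define
$$\Delta(g)=\mathbb P(g(X)\ne h(X)),\qquad \mathcal E_{c'}(g)=\mathcal R_{c'}(g)-\mathcal R_{c'}(h)=\mathbb E\big[(Y-c')(h(X)-g(X))\big].$$
Their empirical versions $\hat\Delta$ and $\hat{\mathcal E}_{c'}$ can be computed from the triples. Call a class *consistent* if it contains a rule with $\hat\Delta=0$. For a consistent class $\tilde{\mathcal H}$ and $\tilde c\in(0,1)$, let
$$\Gamma(\tilde{\mathcal H},\tilde c)=\min\Big\{\hat{\mathcal E}_{\tilde c}(g)/\hat\Delta(g)\ :\ g\in\tilde{\mathcal H},\ \hat\Delta(g)\ge\lambda/2\Big\},$$
with value 1 if the set is empty. The *margin estimator* picks a pair $(\hat{\mathcal H},\hat c)$ whose value is at least half the supremum of $\Gamma$, and outputs $\hat c$. If the supremum is not positive, it outputs $1/2$. It does not need to know $M$.

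**Theorem 4.5 (Cube law).** *Let $0<\lambda\le\min(1,M\epsilon)$. The margin estimator succeeds on every $\lambda$-separated instance satisfying (A3), provided that*
$$n\ge C\,\frac{M^2}{\lambda^3}\Big(d\log\frac4\lambda+\log\frac1\delta\Big)$$
*for a universal constant $C$.*

### 4.3 Lower bounds

The lower bounds in Theorems 4.1 and 4.2 come from one construction, given in Appendix B. Within each bound, the hard instances share the marginal distribution of $X$ and the rule $h$. Both bounds therefore hold for an analyst with unlimited decisions and only $n$ outcomes.

The factor $M^2/r^3$ is already necessary for a very simple family. On $\mathcal X=\mathbb R^2$, let
$$\mathbb H_2=\{\mathcal H_1,\mathcal H_2\},\qquad \mathcal H_j=\{\mathbf 1\{x_j\ge t\}:t\in\mathbb R\}.$$
This family describes a doctor who thresholds one of two tests.

**Theorem 4.6 (Lower bound for two features).** *There are two instances for $\mathbb H_2$ that satisfy (A1)–(A3), have loss parameters $\frac12-2\epsilon$ and $\frac12+2\epsilon$, and have the following properties.*

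1. *They have the same marginal distribution of $X$, and their decision rules agree almost surely.*
2. *Their posteriors $\mathbb P(Y=1\mid X)$ differ by at most $256\,r/M$ almost surely.*
3. *Any algorithm that succeeds on both needs $n=\Omega(M^2r^{-3}\log(1/\delta))$.*

The assumptions of [1] place no limit on $M$, so we may let it grow.

**Corollary 4.7 (No finite sample size suffices).** *Fix any sample size $n$, any algorithm for $\mathbb H_2$, and any $\xi>0$. There is an instance satisfying (A1), and (A2) with $\alpha=0$, on which $\mathbb P(|\hat c-c|>\epsilon)\ge\frac12-\xi$.*

The loss parameter in these instances is identifiable from $\mathcal D$ and $h$. However, it is not a uniformly continuous function of them. By the second property, no fixed accuracy in estimating the posterior is enough, even in the supremum norm.

## 5 Discussion

### 5.1 When does uncertainty help?

In [1], more probability near the threshold only improves the guarantee. Theorem 4.2 qualifies that conclusion. If the density near the threshold is roughly constant, so that $M\asymp p$, the leading factor is proportional to $1/p$ and uncertainty still helps. If $p$ is fixed and the density may spike at the threshold, the sample complexity grows as $M^2$. A spike means that the decision maker is almost indifferent among many nearby rules, which makes it hard to verify that their rule is the optimal one.

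### 5.2 A condition that avoids the sixth power

Condition (A2) involves the optimal subsets of rival classes, and these can change abruptly under small changes to the outcome probabilities. Consider the following alternative.

- **(A2′)** For all $\tilde{\mathcal H}\in\mathbb H$ and $c'\in(0,1)$, we have $\mathrm{MD}(h_{c'},\tilde{\mathcal H})\le(1+\alpha|c'-c|)\,\mathrm{MD}(h,\tilde{\mathcal H})$.

**Proposition 5.1 (Additive cost).** *The sample complexity under (A1) and (A2′) is*
$$O\!\left(\Big(\frac1r+\frac1{p\epsilon^3}\Big)\Big(d\log\frac1r+\log\frac1\delta\Big)\right).$$

Under (A2′), a misleading class can be rejected because it fails to reproduce the decisions. Under (A2), the analyst may have to reject a class that reproduces them perfectly, on the ground that the rule is not optimal in it. This second kind of inference is what costs $M^2/r^3$.

### 5.3 Limitations and future work

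Our rates are worst-case over families and distributions. The posteriors in our hard instances have jumps, and we do not determine the rate under additional smoothness. Our upper bounds assume that the outcome is seen after either decision, which fails in some applications. The lower bounds continue to hold when some outcomes are hidden. We have not optimized constants or studied the running time of the margin estimator.

## 6 Conclusion and Societal Impact

We have determined the sample complexity of IDT for suboptimal decision makers when the analyst must sample the environment. The dependence on precision is cubed, and under the original assumptions for an unknown class there is no finite bound. These results matter for audits that infer a person's values or biases from their choices. A perfect model of the person's behavior and a very accurate model of outcomes can still leave their loss function in doubt. Such audits should report which explanations were excluded by the decisions, and which only by an appeal to optimality.

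# Appendix

## A Proofs of the Upper Bounds

Both $\Delta$ and $\mathcal E_{c'}$ are 1-Lipschitz with respect to the disagreement distance $\mathbb P(g(X)\ne g'(X))$. We use this throughout.

### A.1 Two preliminary lemmas

We use the following theorem of [12], in the form given in [15, Theorem 2.11]. Consider a class of events of VC-dimension at most $d$, and let $0<\beta,\nu,\delta\le\frac12$. If
$$n\ge \frac{C}{\beta^2\nu}\Big(d\log\frac1\nu+\log\frac1\delta\Big), \tag{2}$$
then with probability at least $1-\delta$, every event $A$ in the class has empirical frequency within $\beta\max(\mathbb P(A),\nu)$ of $\mathbb P(A)$.

**Lemma A.1.** *If (2) holds with a larger universal constant, then with probability at least $1-\delta$, for all $g\in\mathcal G$ and $c'\in(0,1)$,*
$$|\hat\Delta(g)-\Delta(g)|\le\beta(\Delta(g)+\nu),\qquad|\hat{\mathcal E}_{c'}(g)-\mathcal E_{c'}(g)|\le\beta(\Delta(g)+\nu).$$

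*Proof.* For $i,y\in\{0,1\}$, let $A_{g,i,y}=\{h(X)=i,\ g(X)\ne i,\ Y=y\}$. For fixed $(i,y)$, these events form a class of VC-dimension at most $d$. Apply the theorem to each of the four classes with $\nu/4$ and $\delta/4$. We have
$$\Delta(g)=\sum_{i,y}\mathbb P(A_{g,i,y}),\qquad \mathcal E_{c'}(g)=\sum_{i,y}(y-c')(2i-1)\,\mathbb P(A_{g,i,y}).$$
All coefficients lie in $[-1,1]$, so summing the four errors gives the claim. ∎

**Lemma A.2.** *Assume (A1), and let $\tilde c\in(0,1)$ satisfy $|\tilde c-c|>\epsilon$. Let $c'$ lie between $c$ and $\tilde c$ with $|c'-c|=\epsilon/2$, and put $h'=h_{c'}$. Then*
$$\Delta(h')\ge p\epsilon/2\qquad\text{and}\qquad\mathcal E_{\tilde c}(h')\le-\tfrac\epsilon2\,\Delta(h').$$

*Proof.* By (1), almost surely $h'\le h$ if $c'>c$, and $h'\ge h$ if $c'<c$. The two rules differ wherever $q_{\mathcal H}$ is strictly between $c$ and $c'$, so (A1) gives the first claim. In either case,
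$$\mathcal E_{\tilde c}(h')=\mathcal E_{c'}(h')-|\tilde c-c'|\,\Delta(h').$$
Optimality of $h'$ gives $\mathcal E_{c'}(h')\le0$, and $|\tilde c-c'|>\epsilon/2$. ∎

### A.2 Proof of Lemma 4.4

Let $\lambda=r/10$. Suppose that $\tilde h$ minimizes $\mathcal R_{\tilde c}$ over $\tilde{\mathcal H}$, that $\Delta(\tilde h)\le\lambda$, and that $|\tilde c-c|>\epsilon$. Every $g\in\tilde{\mathcal H}$ then has $\mathcal E_{\tilde c}(g)\ge\mathcal E_{\tilde c}(\tilde h)\ge-\lambda$.

Take $h'$ from Lemma A.2. By (A2), $\mathrm{MD}(h',\tilde{\mathcal H})\le(1+\alpha\epsilon/2)\lambda$. Hence
$$\mathcal E_{\tilde c}(h')\ge-(2+\alpha\epsilon/2)\lambda\ge-p\epsilon^2/5.$$
But Lemma A.2 gives $\mathcal E_{\tilde c}(h')\le-p\epsilon^2/4$, a contradiction. ∎

### A.3 Proof of Theorem 4.5 and the upper bound in Theorem 4.2

Put $\gamma=\lambda/(16M)$, so that $\gamma\le\epsilon/16$.

**A margin for the true class.** We claim that
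$$\mathcal E_c(g)\ge\gamma\Delta(g)\quad\text{for all } g\in\mathcal H\text{ with }\Delta(g)\ge\lambda/4. \tag{3}$$
Since $\mathcal H$ is monotone, either $g\le h$ or $g\ge h$. We treat the first case; the second is symmetric. Let $\rho=2\gamma$. By (A3),
$$\mathbb P(q_{\mathcal H}\in[c,c+\rho])\le\lambda/8\le\Delta(g)/2.$$
On the other hand, $\mathbb P(q_{\mathcal H}\ge c)\ge\mathbb P(h=1)\ge\Delta(g)$. Hence $c+\rho<1$, and we may take $h''=h_{c+\rho}$. By (1), $h''\le h$ almost surely and $\Delta(h'')\le\Delta(g)/2$. Using the optimality of $h''$ and then that of $h$,
$$\mathcal E_c(g)-\rho\Delta(g)=\mathcal E_{c+\rho}(g)\ge\mathcal E_{c+\rho}(h'')=\mathcal E_c(h'')-\rho\Delta(h'')\ge-\rho\Delta(g)/2.$$
This proves (3).

**Estimation errors.** Apply Lemma A.1 with $\beta=\gamma/32$ and $\nu=\lambda/4$, as the assumed sample size allows. On the resulting event, each $g\in\mathcal G$ falls into one of two cases.

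- (i) If $\Delta(g)\ge\lambda/4$, both errors are at most $\gamma\Delta(g)/16$. In particular, $\frac{15}{16}\Delta(g)\le\hat\Delta(g)\le\frac{17}{16}\Delta(g)$.
- (ii) If $\Delta(g)<\lambda/4$, both errors are at most $\gamma\lambda/64$. In particular, $\hat\Delta(g)<\lambda/2$.

**The selected pair has a large margin.** The class $\mathcal H$ is consistent. Any $g\in\mathcal H$ with $\hat\Delta(g)\ge\lambda/2$ is in case (i), so (3) gives
$$\hat{\mathcal E}_c(g)\ge\tfrac{15}{16}\gamma\Delta(g)\ge\tfrac\gamma2\hat\Delta(g).$$
Thus $\Gamma(\mathcal H,c)\ge\gamma/2$, and so $\Gamma(\hat{\mathcal H},\hat c)\ge\gamma/4$.

**A large margin locates the optimal rule.** Choose $g_0\in\hat{\mathcal H}$ with $\hat\Delta(g_0)=0$. This rule is in case (ii) and has $\hat{\mathcal E}_{\hat c}(g_0)=0$, so $\mathcal E_{\hat c}(g_0)\le\gamma\lambda/64$. Any $g\in\hat{\mathcal H}$ with $\Delta(g)>\lambda$ is in case (i) and has $\hat\Delta(g)\ge\lambda/2$. Therefore
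$$\mathcal E_{\hat c}(g)\ge\tfrac\gamma4\cdot\tfrac{15}{16}\Delta(g)-\tfrac\gamma{16}\Delta(g)=\tfrac{11}{64}\gamma\Delta(g)>\mathcal E_{\hat c}(g_0).$$
So every minimizer of $\mathcal R_{\hat c}$ over $\hat{\mathcal H}$ is within $\lambda$ of $h$. Separation gives $|\hat c-c|\le\epsilon$, which proves Theorem 4.5.

For the upper bound in Theorem 4.2, use Lemma 4.4 and take $\lambda=r/10\le\min(1,M\epsilon)$. ∎

### A.4 Proof of the upper bound in Theorem 4.1 and of Proposition 5.1

Apply Lemma A.1 with $\beta=\epsilon/32$, $\nu=p\epsilon/2$ and failure probability $\delta/2$. Accept a pair $(\tilde{\mathcal H},\tilde c)$ if $\tilde{\mathcal H}$ is consistent and
$$\hat{\mathcal E}_{\tilde c}(g)\ge-2\beta(\hat\Delta(g)+\nu)\quad\text{for all }g\in\tilde{\mathcal H}.$$
Output the loss parameter of any accepted pair, or $1/2$ if there is none.

On the event of the lemma, $(\hat\Delta+\nu)/(\Delta+\nu)\in[1-\beta,1+\beta]$ on $\mathcal G$. Since $\mathcal E_c\ge0$ on $\mathcal H$, the true pair is accepted. Since $2\beta(1+\beta)+\beta\le\epsilon/8$, every accepted pair satisfies
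$$G(g):=\mathcal E_{\tilde c}(g)+\tfrac\epsilon8(\Delta(g)+\nu)\ge0\quad\text{for all }g\in\tilde{\mathcal H}.$$

Suppose that an accepted pair has $|\tilde c-c|>\epsilon$. The rule $h'\in\mathcal H$ from Lemma A.2 has $\Delta(h')\ge\nu$, so
$$G(h')\le-\tfrac\epsilon4\Delta(h')\le-p\epsilon^2/8.$$
If $\mathbb H=\{\mathcal H\}$, this is a contradiction, and the upper bound in Theorem 4.1 follows.

For Proposition 5.1, note that $G$ is 2-Lipschitz, so $\mathrm{MD}(h',\tilde{\mathcal H})\ge p\epsilon^2/16$. Then (A2′) gives $\mathrm{MD}(h,\tilde{\mathcal H})\ge r/16$. Apply Lemma A.1 again with $\beta=1/4$, $\nu=r/16$ and failure probability $\delta/2$. On that event, every $g\in\tilde{\mathcal H}$ has $\hat\Delta(g)\ge\Delta(g)/2>0$. This contradicts the consistency of $\tilde{\mathcal H}$. ∎

## B Proofs of the Lower Bounds

### B.1 The construction

The construction has the following parameters:

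- integers $k\ge1$ and $L\ge2$;
- widths $0<s\le w\le1/32$ with $Ls\le1/2$;
- an odd, continuous, strictly increasing function $\phi$ on $[-w,w]$ with $|\phi|\le2\epsilon$;
- an odd function $v$ on $[-w,w]$ with $|v|\le8\epsilon$ that vanishes outside $[-s,s]$.

Write $c_b=\frac12+2b\epsilon$ for $b\in\{-1,+1\}$.

**The distributions.** An observation is a pair $x=(z,u)$ of a *track* $z$ and a position $u$. For each word $\sigma\in[L]^k$, define $\mathcal D_\sigma$ by the table below, where $a(u)=1-4\epsilon-\frac18\mathbf 1\{|u|\le s\}$.

| Track | Positions | Density of $X$ | $\mathbb P(Y=1\mid X)$ |
|---|---|---|---|
| main | $[-w,w]$ | $a(u)$ | $\frac12+(\phi(u)-v(u))/a(u)$ |
| bias $b\in\{-1,+1\}$ | $[-w,w]$ | $4\epsilon$ | $(1+b)/2$ |
| key $(j,\ell)\in[k]\times[L]$ | $[-s,s]$ | $1/(8k)$ | $\frac12+8v(u)\mathbf 1\{\sigma_j=\ell\}$ |
| remainder | $\{-1,1\}$ | two equal atoms | $(1+u)/2$ |

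The first three rows have total mass at most $2w(1+4\epsilon)+Ls/4\le1/4$. The two atoms carry the rest, so each has mass at least $3/8$. Since $a\ge3/4$ and $\epsilon\le2^{-8}$, the posteriors on the main and key tracks lie in $[\frac14,\frac34]$. The marginal of $X$ does not depend on $\sigma$.

**The hypothesis classes.** Fix a word $\tau$ and a sign $b$. Call the following $k+2$ tracks *active*: the main track, the bias track $b$, and the key tracks $(j,\tau_j)$. On active tracks, define the score $f_{\tau,b}(z,u)=u$. On all other tracks, let it be $1$ if $u\ge0$ and $-1$ otherwise. Put
$$g^{\tau,b}_t=\mathbf 1\{f_{\tau,b}\ge t\},\qquad\mathcal H_{\tau,b}=\{g_t^{\tau,b}:t\in\mathbb R\}.$$
Each class is monotone. Each contains both constant rules and the rule $h(z,u)=\mathbf 1\{u\ge0\}$, which equals $g_0^{\tau,b}$. The decision maker uses $h$ in all our instances.

The union of all these classes has VC-dimension at most $k+3$. Indeed, every rule is nondecreasing along every track, so a shattered set has at most one point on each track. Every nonconstant rule agrees with $h$ outside its $k+2$ active tracks. On $k+4$ points in distinct tracks, more than two labelings differ from $h$ in at least $k+3$ places, and only the two constant rules could produce them.

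**The risks.** Let $\omega$ be the fraction of coordinates on which $\sigma$ and $\tau$ agree. The densities of the active tracks sum to 1. So under $\mathcal D_\sigma$, the score $f_{\tau,b}(X)$ has density 1 on $[-w,w]$, along with atoms at $\pm1$. Summing over the active tracks gives
$$\eta_{\tau,b}(u):=\mathbb P_\sigma(Y=1\mid f_{\tau,b}(X)=u)=c_b+\phi(u)-(1-\omega)v(u),\qquad|u|\le w. \tag{4}$$
These values are within $12\epsilon<\frac14$ of $\frac12$.

The event $\{f_{\tau,b}=1\}$ has mass at most $1/2$. It contains an atom of mass at least $3/8$ on which $Y=1$, and also half of an inactive key track. Hence $\eta_{\tau,b}(1)\in[\frac34,1)$. Similarly, $\eta_{\tau,b}(-1)\in(0,\frac14]$. It follows that both constant rules belong to $\mathrm{opt}_{\mathcal D_\sigma}(\mathcal H_{\tau,b})$.

Every nonconstant rule in the class agrees almost surely with some $g_t^{\tau,b}$ with $|t|\le w$, and we identify it with that rule. For such $t$,
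$$\Delta(g_t^{\tau,b})=|t|,\qquad\mathcal E_{c'}(g_t^{\tau,b})=\int_0^t(\eta_{\tau,b}(u)-c')\,du. \tag{5}$$
The risk is continuous in $t$, so minimizers exist.

When $\tau=\sigma$, we have $\eta_{\sigma,b}=c_b+\phi$ on $[-w,w]$. Thus $\eta_{\sigma,b}$ is strictly increasing on the whole range of the score. Under $\mathcal D_\sigma$, the class $\mathcal H_{\sigma,b}$ therefore has the following properties.

- **(P1)** The rule $h$ is optimal for $c_b$, and the induced posterior is $\eta_{\sigma,b}(f_{\sigma,b})$.
- **(P2)** A nonconstant optimal rule for $c'$ is $g_t^{\sigma,b}$ for some $|t|\le w$ with $|\phi(t)|\le|c'-c_b|$.

**The information bound.** Let $\kappa=32\int_{-s}^s v(u)^2\,du$. Let $\mathcal C\subseteq[L]^k$ contain $K\ge2$ words. For a sign vector $\mathbf b\in\{-1,+1\}^{\mathcal C}$, say that an algorithm *solves* $\mathbf b$ if
$$\mathbb P_\sigma(|\hat c-c_{b_\sigma}|\le\epsilon)\ge1-\delta\quad\text{for every }\sigma\in\mathcal C.$$
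The algorithm may be randomized and may depend on $\mathbf b$.

**Lemma B.1.**

*(a) If some nonconstant $\mathbf b$ can be solved with $n$ triples, then $n\kappa\ge\frac18\log(1/\delta)$.*

*(b) If every $\mathbf b$ can be solved with $n$ triples, then $n\kappa\ge\log(9K/16)$.*

*Proof.* The decisions are the same function of $X$ under every $\mathcal D_\sigma$, so we may treat the data as a draw from $\mathcal D_\sigma^n$. Whenever $|\hat c-c_{b_\sigma}|\le\epsilon$, the sign of $\hat c-\frac12$ is $b_\sigma$.

(a) Choose $\sigma$ and $\tau$ with $b_\sigma\ne b_\tau$. Their posteriors differ on at most $2k$ key tracks, where the difference is $8|v|$ and both lie in $[\frac14,\frac34]$. The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. Hence
$$\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_\tau)\le\frac{16}3\cdot\frac{2k}{8k}\int64v^2=\frac83\kappa.$$
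The Bretagnolle–Huber inequality [16, Chapter 2] states that the two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Thus $2\delta\ge\frac12e^{-8n\kappa/3}$. Since $\delta\le\frac18$, we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and (a) follows.

(b) Let $\mathcal D_0$ be the distribution in the table with all key posteriors set to $\frac12$. Write $\mathbb E_0$ for expectation under $\mathcal D_0^n$, and let $\Lambda_\sigma=d\mathcal D_\sigma^n/d\mathcal D_0^n$. Then
$$\mathbb E_0\Lambda_\sigma^2=\Big(1+\frac{k}{8k}\int4(8v)^2\Big)^n=(1+\kappa)^n.$$
Set $Z_{\mathbf b}=\frac1K\sum_{\sigma\in\mathcal C}b_\sigma\Lambda_\sigma$. Averaging $\mathbb E_0Z_{\mathbf b}^2$ over independent uniform signs removes the cross terms and leaves $(1+\kappa)^n/K$. So we can fix $\mathbf b$ with $\mathbb E_0Z_{\mathbf b}^2\le e^{n\kappa}/K$.

Take an algorithm that solves this $\mathbf b$. Let $\psi\in[-1,1]$ be the expected sign of $\hat c-\frac12$ given the data. For each $\sigma\in\mathcal C$, we have $b_\sigma\mathbb E_\sigma\psi\ge1-2\delta\ge\frac34$. Averaging over $\sigma$ and applying Cauchy–Schwarz gives
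$$\tfrac34\le\mathbb E_0[\psi Z_{\mathbf b}]\le\sqrt{e^{n\kappa}/K}.$$
This proves (b). ∎

**The code.** Suppose that $s\le2^{-6}$. Take $k=d-3$ and $L=\lfloor1/(2s)\rfloor\ge32$. At most $2^kL^{k/2}$ words agree with a given word in half or more of the coordinates. Greedy selection therefore gives a code $\mathcal C$ in which every pair of distinct words has $\omega<\frac12$, and
$$K\ge(L/4)^{k/2}\ge L^{k/4}.$$
In particular $K\ge3$, so $\log(9K/16)\ge\frac13\log K$. Also $k\ge d/4$ and $L\ge s^{-2/3}$. By Lemma B.1, solving every $\mathbf b$ for this code requires
$$n=\Omega\!\left(\frac{d\log(1/s)+\log(1/\delta)}{\kappa}\right). \tag{6}$$

### B.2 Proof of the lower bound in Theorem 4.2

**Choosing the parameters.** Take $s=16r$ and $w=s+p\epsilon$. Define the odd functions $\phi$ and $v$ by
$$\phi(u)=\begin{cases}u/M,&0\le u\le s,\\ s/M+(u-s)/p,&s\le u\le w,\end{cases}\qquad v(u)=2\phi(u)\,\mathbf 1\{|u|\le s\}.$$
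Since $s\le16p\epsilon^2\le p\epsilon/16$ and $M\ge p$, we have
$$s\le2^{-10},\qquad w\le\tfrac1{32},\qquad\epsilon\le\phi(w)\le2\epsilon,\qquad|v|\le\epsilon/8.$$
So these parameters are admissible, and
$$\kappa=\frac{256\,s^3}{3M^2}=\Theta(r^3/M^2).$$

Use the code above. For a sign vector $\mathbf b$, let $\mathbb H_{\mathbf b}=\{\mathcal H_{\tau,b_\tau}:\tau\in\mathcal C\}$. Its union has VC-dimension at most $d$. We show that for every $\sigma\in\mathcal C$, the instance $(\mathcal D_\sigma,\mathcal H_{\sigma,b_\sigma},c_{b_\sigma},h)$ satisfies (A1)–(A3). Write $c=c_{b_\sigma}$ and $g_t^\tau=g_t^{\tau,b_\tau}$.

**Conditions (A1) and (A3).** The class is monotone. By (P1), the induced posterior has a density on $[c-\epsilon,c+\epsilon]$ that takes only the values $M$ and $p$. Both conditions follow.

**The optimal subset of a rival class.** Let $\tau\in\mathcal C$ with $\tau\ne\sigma$. By (4),
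$$\eta_{\tau,b_\tau}(u)-c_{b_\tau}=\begin{cases}(2\omega-1)\phi(u),&|u|\le s,\\ \phi(u),&s<|u|\le w,\end{cases}$$
where $-1\le2\omega-1<0$. The function $F(t)=\int_0^t(\eta_{\tau,b_\tau}(u)-c_{b_\tau})\,du$ is therefore even and strictly decreasing on $[0,s]$. By (5),
$$\mathcal E_{c'}(g_t^\tau)=F(t)-(c'-c_{b_\tau})t.$$
If $|t|<s$, then $g_t^\tau$ is strictly worse than $g_s^\tau$ when $c'\ge c_{b_\tau}$, and strictly worse than $g_{-s}^\tau$ otherwise. So it is never optimal.

If $s\le|t|\le w$, take $c'=c_{b_\tau}+\phi(t)$. Since $|2\omega-1|\le1$, the posterior $\eta_{\tau,b_\tau}$ is at most $c'$ at scores below $t$ and at least $c'$ at scores above $t$. So $g_t^\tau$ is optimal for $c'$.

Thus $\mathcal O=\mathrm{opt}_{\mathcal D_\sigma}(\mathcal H_{\tau,b_\tau})$ consists of the two constants and the rules $g_t^\tau$ with $s\le|t|\le w$. The constants are at distance $\frac12$ from $h$, so
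$$\mathrm{MD}(h,\mathcal O)=s.$$

**Condition (A2).** When $\tilde{\mathcal H}$ is the true class, both sides of (A2) are zero. For a rival class, we must show that $\mathrm{MD}(h_{c'},\mathcal O)\le(1+\alpha|c'-c|)s$. This is immediate if $h_{c'}$ is constant. Otherwise, (P2) gives $h_{c'}=g_t^\sigma$ with $|\phi(t)|\le|c'-c|$.

The rules $g_t^\sigma$ and $g_t^\tau$ differ only at positions between $0$ and $t$, on tracks that are active for exactly one of them. These are at most two bias tracks and $2k$ key tracks, so
$$\mathbb P(g_t^\sigma\ne g_t^\tau)\le8\epsilon|t|+\tfrac14\min(|t|,s). \tag{7}$$

First suppose $|t|<s$. The nearer of $g^\tau_{s}$ and $g^\tau_{-s}$ is at distance $s-|t|$ from $g_t^\tau$. By (7),
$$\mathrm{MD}(g_t^\sigma,\mathcal O)\le(8\epsilon+\tfrac14)|t|+s-|t|\le s.$$

Now suppose $s\le|t|\le w$, so that $g_t^\tau\in\mathcal O$. Write $|t|=s+p\rho$. Then $\rho\le\epsilon$ and $\rho\le|\phi(t)|\le|c'-c|$. By the definition of $s$,
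$$8p\epsilon\rho=\frac s2\Big(\frac\rho\epsilon+\alpha\rho\Big)\le\frac s2(1+\alpha\rho).$$
So (7) gives
$$\mathrm{MD}(g_t^\sigma,\mathcal O)\le(8\epsilon+\tfrac14)s+8p\epsilon\rho\le(1+\alpha|c'-c|)s.$$
This proves (A2).

**Conclusion.** An algorithm that succeeds on all instances for $\mathbb H_{\mathbf b}$ satisfying (A1)–(A3) solves $\mathbf b$. The sample complexity is therefore large enough to solve every $\mathbf b$. Since $\log(1/s)=\Theta(\log(1/r))$ and $\kappa=\Theta(r^3/M^2)$, the bound (6) is the claimed lower bound. ∎

### B.3 Proof of Theorem 4.6 and Corollary 4.7

Use $s,w,\phi,v$ from Appendix B.2, now with $k=1$, $L=2$, $\mathcal C=\{1,2\}$, $b_1=-1$ and $b_2=+1$. The two words have $\omega=0$, so the verification of (A1)–(A3) applies unchanged.

Replace each observation $x$ by $(f_{1,-1}(x),f_{2,+1}(x))\in\mathbb R^2$. The two classes become $\mathcal H_1$ and $\mathcal H_2$. All risks and disagreement probabilities are preserved, as are the laws of the induced posteriors. So (A1)–(A3) still hold.

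The first property holds because the two instances had the same marginal and rule before this map. Their posteriors differed by at most $8\max|v|=256r/M$, and taking conditional expectations under the common marginal preserves that bound. This is the second property. The new data are a function of the old data, so Lemma B.1(a) gives the third.

For the corollary, take $\alpha=0$. By the first two properties, the laws of the $n$ triples under the two instances are within $256nr/M$ in total variation. No output is within $\epsilon$ of both loss parameters. Hence the two failure probabilities sum to at least $1-256nr/M$. For large enough $M$, one of them is at least $\frac12-\xi$. ∎

### B.4 Proof of the lower bound in Theorem 4.1

Take
$$s=w=p\epsilon,\qquad\phi(u)=u/p,\qquad v(u)=-8\epsilon\,\mathrm{sgn}(u).$$
These parameters are admissible, with $s\le2^{-6}$ and $\kappa=2^{12}p\epsilon^3$. Use the code from Appendix B.1. For a sign vector $\mathbf b$, form the single class
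$$\mathcal H^{\mathbf b}=\bigcup_{\tau\in\mathcal C}\mathcal H_{\tau,b_\tau},$$
which has VC-dimension at most $d$.

Fix $\sigma\in\mathcal C$ and work under $\mathcal D_\sigma$. For $\tau\ne\sigma$ in $\mathcal C$ and $0<|u|\le w$, equation (4) gives
$$\eta_{\tau,b_\tau}(u)-\eta_{\sigma,b_\sigma}(u)=c_{b_\tau}-c_{b_\sigma}+8\epsilon(1-\omega)\,\mathrm{sgn}(u).$$
Since $8\epsilon(1-\omega)>4\epsilon\ge|c_{b_\tau}-c_{b_\sigma}|$, this difference has the sign of $u$. By (5), the rule $g_t^{\tau,b_\tau}$ has strictly larger risk than $g_t^{\sigma,b_\sigma}$ for every $0<|t|\le w$ and every loss parameter. The remaining rules, namely $h$ and the constants, belong to both classes.

So for every loss parameter, the optimal rules of $\mathcal H^{\mathbf b}$ are exactly those of $\mathcal H_{\sigma,b_\sigma}$. In particular, minimizers exist and the optimal subset is monotone. By (P1), $(\mathcal D_\sigma,\mathcal H^{\mathbf b},c_{b_\sigma},h)$ is an instance whose induced posterior has density $p$ within $\epsilon$ of $c_{b_\sigma}$. It therefore satisfies (A1).

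A successful algorithm for the family $\{\mathcal H^{\mathbf b}\}$ thus solves $\mathbf b$, and (6) gives the claimed lower bound. ∎
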